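# The exact cost of ambiguity for a normal mean in the spurious model, in dimensions other than two

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the spurious model of Gallegos and Ritter, each object is observed through $b$ variants. A regular object has one variant from the population of interest, and its other variants may depend on that one. We ask whether it helps to know which rows of the data set belong to the same object. We consider a $d$-variate normal population with known covariance matrix and a fraction of at least $\alpha$ regular objects. For $d\ne2$, we show that all means in a ball can produce the same law of the data, at regular fraction $\alpha$, if and only if the Shtarkov integral of the ball is at most $b/\alpha$. This determines the limit of the minimax expected volume of confidence regions, constant included. The limit is attained by a region that ignores the grouping of the rows. For $d=2$, we determine the volume only up to a factor that tends to one as $b/\alpha\to\infty$.

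As a by-product we find, for $d\neq 2$, the least number of values taken by a coupling of all normal shifts in a ball. For an interval of length $L$ and unit variance it is $1+\lceil L/\sqrt{2\pi}\,\rceil$.

*AMS subject classification:* 62H12; 62F25; 62F35; 60E15

*Keywords:* Variants; Partial identification; Confidence regions; Shtarkov integral; Multishift coupling

## 1. Introduction

### 1.1. The information in the grouping

A machine that cannot decide how to interpret an object may return several feature sets, the *variants* of the object. Gallegos and Ritter [6] estimate the population of the correct, or *regular*, variants by selecting one variant per object. Their spurious model lets the irregular variants depend on the regular one, and it admits outliers, which are objects without a regular variant. Their estimator is not consistent. It approaches consistency as the irregular variants become diffuse. This leaves open how much *any* method can learn when they are not diffuse.

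There is a crude benchmark. Erase the object labels from a data set of $n$ objects with $b$ variants each. If a fraction $\alpha$ of the objects is regular, what remains is a contaminated sample of $nb$ rows with a fraction $\alpha/b$ of good ones. Erasing the labels looks wasteful, since the good rows are known to lie in different objects. We therefore ask:

- How large a set of parameters can $b$ variants make indistinguishable, and is it smaller than for the pooled rows?

For a normal mean we answer this exactly, with size measured by volume, in every dimension but two.

### 1.2. Related problems

(a) *Heavy contamination.* Samples with a minority of good rows are the subject of list-decodable estimation [3,5]. Confidence sets for them are discussed in [9]. A row distribution can contain each of several densities with weight $\alpha/b$ precisely when their upper envelope has integral at most $b/\alpha$. Arguments of this kind appear in [3]. The integral is Shtarkov's [14], and Mourtada [10] identified it, for a convex set of normal means, with the Wills functional. These works do not treat grouped rows. At the other extreme, if all entries of an unordered tuple are independent, their laws can be identified [8]. We make no such assumption.

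(b) *Multishift couplings.* Wilson's layered coupler [16] realizes all laws $N(\theta,1)$ on one probability space so that an interval of means of length $L$ produces fewer than $2+L/2.35$ values. The envelope bound forces at least $1+L/\sqrt{2\pi}$ values, where $\sqrt{2\pi}=2.5066\ldots$. Layering can attain this bound in expectation. An object with $b$ variants, however, needs a bound that holds almost surely.

(c) *Exact channel simulation.* Such a coupling with $b$ values amounts to an exact simulation of the Gaussian channel with $b$ messages and shared randomness. For finite channels, Cubitt et al. [4] showed that the rounded Shtarkov sum is the exact number of messages under non-signalling assistance. Shared randomness attains the same exponential rate for long blocks, but may need more messages for a single use. We know of no earlier exact value for a Gaussian channel with a ball of inputs and shared randomness.

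(d) *Selections.* Artstein [1], see also Strassen [15], characterized the laws that can be selected from a random set. For independent draws from a finite alphabet, the corresponding optimization over subsets is used in speculative decoding [7]. Our task is to find a single random set from which a continuum of laws can be selected, with no mass to spare.

### 1.3. Results

We treat a normal population with known covariance matrix. Theorem 2.2 says that, for balls of means in dimension $d\ne2$, the envelope bound is the only constraint. In Theorem 2.4 we deduce the exact limit of the minimax volume of confidence regions for $d\neq2$, and show that a region computed from the pooled rows attains it. In this worst-case sense the grouping is worth nothing.

Two different constructions are needed. For $d\ge3$, independent draws from the normalized envelope work, owing to a log-concavity that appears in suitable coordinates (Theorem 3.2). For $d=1$, we construct a non-monotone coupling that closes the gap between $2.35$ and $\sqrt{2\pi}$ (Theorem 3.4). Proposition 3.5 shows that independent, identically distributed draws fail for $d\le2$, and that the envelope bound is not sufficient for arbitrary sets of means. We have not settled the case of the disc. The appendices contain an auxiliary construction and the proofs.

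### 1.4. Notation and preliminaries

After a linear transformation, the regular population is $\mu_\theta=N(\theta,\mathbf I_d)$. We write $\varphi_d(t)=(2\pi)^{-d/2}e^{-t^2/2}$, and $\Phi$ for the standard normal distribution function. The closed ball of radius $R$ about the origin is $B_R$. For a nonempty Borel set $K\subseteq\mathbb R^d$, let $M_K$ be the measure with density
$$\sup_{\theta\in K}\varphi_d(|y-\theta|)=\varphi_d(\operatorname{dist}(y,K)).$$
Its total mass $S(K)$ is the *Shtarkov integral*. With $\kappa_j$ the volume of the $j$-dimensional unit ball, Steiner's formula gives [10]
$$S(B_R)=\sum_{j=0}^d\binom dj\frac{\kappa_d}{\kappa_{d-j}}\Big(\frac R{\sqrt{2\pi}}\Big)^j.\tag{1}$$
For $s\ge1$, let $R(s)$ be the radius with $S(B_{R(s)})=s$, and put $V(s)=\kappa_dR(s)^d$.

We use three classical facts.

(F1) Marginals of log-concave functions are log-concave [12].

(F2) Let $\Xi$ be a random nonempty compact subset of a Polish space. A probability measure $\nu$ is the law of a random point $Y\in\Xi$, on an extension of the probability space, if and only if $\nu(A)\le P[\Xi\cap A\ne\emptyset]$ for all Borel sets $A$ [1,15].

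(F3) If $K\neq\emptyset$, $\operatorname{vol}K\ge\operatorname{vol}B_\rho$, and $F\ge0$ is continuous and nonincreasing, then
$$\int F(\operatorname{dist}(y,K))\,dy\ge\int F((|y|-\rho)_+)\,dy.$$
This is the Brunn–Minkowski inequality [13] applied to the level sets of the integrands.

## 2. Confounded means in the spurious model

(a) *The model.* Fix $b\ge1$ and $\alpha\in(0,1]$. The data are $n$ independent objects, each a $b$-tuple of points in $\mathbb R^d$. An unknown set of at least $\alpha n$ objects is regular. A regular object arises from a tuple whose first entry has law $\mu_\theta$ by an independent random permutation of the entries. The joint law of the tuple is otherwise arbitrary and may vary from object to object. The remaining objects are outliers with arbitrary laws. Let $\mathcal M_n(\theta)$ be the set of all resulting laws of the data.

If all tuples are required to have Lebesgue densities, this is the location model (A) of [6, Section 2] with unknown noise. Theorem 2.4 holds with or without that requirement.

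(b) *Confounding.* A random finite tuple $X=(X_1,\dots,X_N)$ *serves* $\theta$ *with probability* $\alpha$ if, on an extension of the probability space, there is a random index $J\in\{0,\dots,N\}$ such that
$$P[J\ne0,\ X_J\in A]=\alpha\mu_\theta(A)\quad\text{for all Borel sets }A.\tag{2}$$
For $\alpha=1$ we just say that $X$ serves $\theta$. A set $K$ is *$(b,\alpha)$-confounded* if one random $b$-tuple serves every $\theta\in K$ with probability $\alpha$.

After shuffling, such a tuple can be read, for each $\theta\in K$, as an object that is regular with probability $\alpha$ and has population $\mu_\theta$. No number of such objects can distinguish the points of $K$. The property is preserved when $K$ is translated or shrunk, when $b$ is increased, and when $\alpha$ is decreased.

**2.1 Lemma.** *In every dimension, a $(b,\alpha)$-confounded set $K$ satisfies $S(K)\le b/\alpha$ and $\operatorname{vol}K\le V(b/\alpha)$.*

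The lemma uses only the distribution of the pooled rows. For balls, its converse holds.

**2.2 Theorem** (The confounded balls). *Let $d\ne2$. A closed ball $K\subseteq\mathbb R^d$ is $(b,\alpha)$-confounded if and only if $S(K)\le b/\alpha$. In particular:*

(a) *The largest volume of a $(b,\alpha)$-confounded set is $V(b/\alpha)$.*

(b) *The least $b$ for which one random $b$-tuple serves all $\theta\in B_R$ is $\lceil S(B_R)\rceil$, with $S(B_R)$ given by* (1).

Part (b) is the exact number of values in the coupling problem 1.2(b) and of messages in the simulation problem 1.2(c). Here the rule that chooses the index is specified for each $\theta$ separately.

### 2.3. A confidence region from the pooled rows

Partition $\mathbb R^d$ into a grid of cubes $Q$ of side $\ell_n=n^{-1/(8d)}$. Let $N_n(Q)$ be the number of the $nb$ rows that fall in $Q$, and put
$$C_n=\{\theta\mid N_n(Q)/n\ge\alpha\mu_\theta(Q)-n^{-1/4}\ \text{ for all }Q\}.$$
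This region does not use the object labels.

A jointly measurable, possibly randomized region $C$ has *level* $\beta$ if $P[\theta\in C]\ge\beta$ for all $\theta$ and all $P\in\mathcal M_n(\theta)$. The minimax volume is
$$v_n=\inf_{C\text{ of level }\beta}\ \sup_{\theta}\ \sup_{P\in\mathcal M_n(\theta)}E_P\operatorname{vol}C.$$

**2.4 Theorem** (The minimax volume). *Fix $d$, $b$, $\alpha\in(0,1]$ and $\beta\in(0,1)$, and put $s=b/\alpha$.*

(a) *The region $C_n$ has level at least $1-1/(\alpha\sqrt n)$, and $\operatorname{vol}C_n\le V(s)+o(1)$ uniformly over all data sets. Consequently, $\limsup_nv_n\le\beta V(s)$.*

(b) *If $d\ne2$, then $\lim_nv_n=\beta V(s)$.*

(c) *If $d=2$, then $\liminf_nv_n\ge2\pi\beta(\sqrt s-2)_+^2$, while $V(s)\le2\pi s$.*

The factor $\beta$ comes from the usual device of reporting the empty set with probability about $1-\beta$. For $d\ne2$, regions whose level tends to one need volume $V(s)$ in the limit, and $C_n$ achieves it. Ambiguity and contamination enter only through the quotient $b/\alpha$.

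## 3. Special dimensions and sets

### 3.1. Dimension three and higher

If $S(K)=b$, the intensity measure of a $b$-tuple that serves all of $K$ has to equal $M_K$. The simplest candidate consists of $b$ independent draws from $M_K/b$. By (F2), its success is a matter of one inequality.

**3.2 Theorem.** *Let $d\ge3$ and $R>0$, and put $M=M_{B_R}$, $S=S(B_R)$. For all $\theta\in B_R$ and all Borel sets $A$,*
$$\Big(1-\frac{M(A)}S\Big)^S\le1-\mu_\theta(A).\tag{3}$$
*Hence $b$ independent draws from $M/S$ serve every $\theta\in B_R$ with probability $\min(1,b/S)$.*

Thus, for $d\geq3$, a least favorable data set consists of $nb$ independent rows from one log-concave density. The dependence between regular and irregular variants lies entirely in the hidden labels.

### 3.3. Dimension one

On the line, $S([0,L])=1+L/\sqrt{2\pi}$. Tuples for adjacent intervals can be glued together at the entry selected by the common endpoint. The essential case is therefore $b=2$.

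**3.4 Theorem.** *Let $d=1$ and $m=\sqrt{\pi/2}$. There is a random pair that serves every $\theta\in[-m,m]$.*

In our construction the two entries usually share the interval at a single cut point. With a small probability, one entry takes a central window and the other takes both ends. In contrast to Wilson's coupler, the selected value is not monotone in $\theta$.

The next proposition shows that Theorem 3.2 needs its hypothesis on the dimension, and that Theorem 2.2 needs a hypothesis on the set.

**3.5 Proposition.**

(a) *Let $d\le2$ and $S(B_R)=b\ge2$. No $b$-tuple with independent, identically distributed entries serves all $\theta\in B_R$.*

(b) *In every dimension there is a set $K$ of three points with $S(K)=2$ that is not $(2,1)$-confounded.*

So the grouping does carry information about some sets of means, although for $d\neq2$ it does not reduce the largest volume.

### 3.6. Numerical values

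Table 1 is computed from (1). The simulation study in [6] has dimension five and up to four variants. With $d=5$, $b=4$ and no outliers, all means in a ball of radius about $0.71$ can explain the data equally well, whatever the sample size. Assumptions such as the diffuseness used in [6] are needed to do better.

Table 1. The radius $R(b/\alpha)$ of the largest confounded ball

| | $d=1$ | $d=3$ | $d=5$ |
|---|---|---|---|
| $b=2,\ \alpha=1$ | 1.25 | 0.47 | 0.34 |
| $b=4,\ \alpha=1$ | 3.76 | 1.03 | 0.71 |
| $b=4,\ \alpha=0.8$ | 5.01 | 1.24 | 0.84 |

## Appendix A. An auxiliary function

Put $m=\sqrt{\pi/2}$, $g(x)=e^{-x^2/2}$ and $k(x)=xg(x)$. For $y\ge0$ define
$$h(y)=g((y-m)_+)-g(y-m)-g(y+m).$$
Then $\int_0^\infty h=m+\tfrac12\sqrt{2\pi}-\sqrt{2\pi}=0$. The following function determines the windows in Theorem 3.4.

**Lemma A.** *There is an integrable function $u$ on $[0,\infty)\times(0,1)$ such that, for all $y$ and $a$,*

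(i) $\int_0^1u(y,a)\,da=h(y)$;

(ii) $\int_0^\infty u(y,a)\,dy=0$;

(iii) *$u(y,a)$ lies between $0$ and $k(a-y)$.*

**Proof.** *Estimates for $h$.* For $y\ge m$ we have $h(y)=-g(y+m)$. On $[0,m]$ we have $h=1-E$, where
$$E(y)=g(y-m)+g(y+m),\qquad (\ln E)'(y)=\psi(y):=m\tanh(my)-y.$$
The function $\psi$ is concave on $[0,\infty)$, with $\psi(0)=0<\psi'(0)$. Hence $E$ first increases and then decreases. The maximum of $\psi$ is attained where $\cosh(my)=m$, that is, at $y=0.5565\ldots$, and equals $0.1989\ldots<0.2$. Direct evaluation gives
$$E(0)=0.9118\ldots,\qquad E(0.66)=0.9989\ldots,\qquad E(0.67)=1.0008\ldots,$$
$$E(1.1)=1.0510\ldots,\qquad\psi(1.1)=0.0037\ldots,\qquad E(m)=1+e^{-\pi}.$$
So $h$ has a single zero $y_0$, which lies in $(0.66,0.67)$. It is positive to the left of $y_0$ and negative to the right.

On $[0,y_0]$ we have $0\le E'=E\psi\le0.2$. On $[y_0,m]$ the function $\ln E$ is concave, and its tangent at $1.1$ shows $E\le1.06$. Thus $E'\le0.22$ there. It follows that
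$$0.088-0.2y\le h(y)\le\min\{0.2(y_0-y),\,0.09\}\qquad(0\le y\le y_0),\tag{4}$$
$$|h(y)|\le\min\{0.22(y-y_0),\,0.06\}\qquad(y_0\le y\le m).\tag{5}$$
We also use that $k$ increases on $[0,1]$ and that
$$k(x)\ge\min\{0.88x,\,0.44\}\qquad(0\le x\le1).\tag{6}$$

*Splitting $h$.* Put $a_1=y_0-\frac14$ and $a_2=y_0+\frac14$, and define
$$e_+(y)=0.2(a_1-y)_+,\qquad e_-(y)=\big(|h(y)|-0.2(y-a_2)_+\big)_+\mathbf 1_{[y_0,m]}(y).$$
By (4), $e_+\le h$ on $[0,y_0]$. Moreover $\int_0^\infty e_+=a_1^2/10>0.0168$. By (5),
$$\int_0^\infty e_-\le\int_0^{0.55}\big(\min\{0.22x,0.06\}-0.2(x-0.25)_+\big)\,dx<0.016.$$
Choose $c\in[0,1]$ so that $h_1=ce_+-e_-$ has integral zero, and put $h_2=h-h_1$. Then $h_2$ has integral zero, too, and both $h_1$ and $h_2$ lie between $0$ and $h$. Define
$$u(y,a)=4h_1(y)\mathbf 1_{(a_1,y_0)}(a)+4h_2(y)\mathbf 1_{(y_0,a_2)}(a).$$
Properties (i) and (ii) are immediate.

*Verification of* (iii). In the first four cases below we have $|a-y|<1$, so (6) and the monotonicity of $k$ apply.

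- Let $y\le y_0$ and $a\in(a_1,y_0)$. Then $u=0$ unless $y<a_1$, and in that case $0\le u\le0.8(a_1-y)\le k(a-y)$.
- Let $y\le y_0$ and $a\in(y_0,a_2)$. By (4), $0\le u\le4h(y)\le k(y_0-y)\le k(a-y)$.
- Let $y_0<y\le m$ and $a\in(a_1,y_0)$. By (5), $0\le-u\le4|h(y)|\le k(y-y_0)\le k(y-a)$.
- Let $y_0<y\le m$ and $a\in(y_0,a_2)$. Then $u=0$ unless $y>a_2$, and in that case $0\le-u\le0.8(y-a_2)\le k(y-a)$.
- Let $y>m$. Then $u=0$ unless $a\in(y_0,a_2)$. In that case $-u=4g(y+m)$ and
$$\frac{k(y-a)}{g(y+m)}=(y-a)e^{(m+a)(2y+m-a)/2}\ge0.33\,e^{1.91\cdot2.83/2}>4.$$

Since $k$ is odd, this proves (iii). $\square$

## Appendix B. Proofs

**Proof of Lemma 2.1.** The measure $\Lambda(A)=\sum_{j=1}^bP[X_j\in A]$ has mass $b$. By (2), $\Lambda\ge\alpha\mu_\theta$ for all $\theta\in K$. Taking the supremum of the densities over a countable dense subset of $K$, we obtain $\Lambda\ge\alpha M_K$. Hence $S(K)\le b/\alpha$. The bound on the volume follows from (F3) with $F=\varphi_d$. $\square$

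We prepare the proof of Theorem 3.2. For $\theta\in B_R$, let
$$D_\theta(y)=\ln\frac{dM}{d\mu_\theta}(y)=\Gamma(|y|)-\langle\theta,y\rangle+\tfrac12|\theta|^2,\qquad\Gamma(t)=\tfrac12\big(t^2-(t-R)_+^2\big).$$
The function $D_\theta$ is nonnegative and convex. Its zero set is a point or a ray, and its other level sets are boundaries of convex sets. For $d\ge2$, all level sets are therefore null sets.

**Lemma 1.** *If $d\ge3$ and $|\theta|=R$, then $D_\theta$ has a log-concave density under $M/S$.*

**Proof.** Let $\theta=(R,0,\dots,0)$. We use the coordinates $x=D_\theta(y)$ and $w=|y|^2$. The image of Lebesgue measure under $y\mapsto(y_1,w)$ has a density proportional to $(w-y_1^2)^{(d-3)/2}$ on $\{w>y_1^2\}$. For fixed $w$,
$$y_1=\big(\Gamma(\sqrt w)+R^2/2-x\big)/R$$
is affine in $x$ with constant slope. Hence the joint density of $(x,w)$ under $M/S$ is proportional to
$$\exp\big(-\tfrac12(\sqrt w-R)_+^2\big)\,T(x,w)^{(d-3)/2}\,\mathbf 1_\Omega(x,w),\tag{7}$$
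where $\Omega=\{w>0,\ T>0\}$ and
$$T(x,w)=w-y_1^2=\begin{cases}w-\Big(\dfrac{w+R^2-2x}{2R}\Big)^2,&w\le R^2,\\[2mm]\dfrac xR\Big(2\sqrt w-\dfrac xR\Big),&w\ge R^2.\end{cases}$$

Solving $T>0$ gives $\Omega=\{x>0,\ w>w_0(x)\}$ with
$$w_0(x)=\begin{cases}(R-\sqrt{2x})^2,&x\le2R^2,\\ x^2/(4R^2),&x\ge2R^2.\end{cases}$$
Both branches are convex, and at $x=2R^2$ both have value $R^2$ and slope $1$. So $\Omega$ is convex.

On $\Omega\cap\{w\le R^2\}$, the function $T$ is concave. On $\Omega\cap\{w\ge R^2\}$, it is a product of two positive concave functions. Thus $\ln T$ is concave on each piece. It is continuously differentiable on $\Omega$, because $\Gamma$ is continuously differentiable. Hence it is concave on all of $\Omega$.

Finally, the exponent $-\frac12(\sqrt w-R)_+^2$ is continuously differentiable in $w$. It vanishes for $w\le R^2$ and equals $-w/2+R\sqrt w-R^2/2$ for $w\ge R^2$, so it is concave. As $d\ge3$, the function (7) is log-concave, and (F1) completes the proof. $\square$

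**Proof of Theorem 3.2.** Inequality (3) is trivial if $\mu_\theta(A)\in\{0,1\}$. Otherwise, by the Neyman–Pearson lemma, a set $\{D_\theta\le x\}$ minimizes $M$ among all sets with the same $\mu_\theta$-measure as $A$. It suffices to treat these sets, which are convex.

*Boundary points.* Let $|\theta|=R$, let $\nu$ be the density in Lemma 1, and put
$$\bar F(x)=\int_x^\infty\nu(t)\,dt,\qquad\bar G(x)=\mu_\theta[D_\theta>x]=S\int_x^\infty e^{-t}\nu(t)\,dt.$$
Both functions are positive and equal $1$ at $x=0$. By (F1), $\bar F$ is log-concave. Therefore $\bar F(x+t)\le\bar F(x)\bar F(t)$, the "new better than used" property of reliability theory [2]. Integration by parts yields
$$\begin{aligned}\bar G(x)&=Se^{-x}\Big(\bar F(x)-\int_0^\infty e^{-t}\bar F(x+t)\,dt\Big)\\&\ge e^{-x}\bar F(x)\cdot S\Big(1-\int_0^\infty e^{-t}\bar F(t)\,dt\Big)=e^{-x}\bar F(x)\,\bar G(0)=e^{-x}\bar F(x).\end{aligned}$$
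Consequently,
$$-(\ln\bar G)'(x)=\frac{Se^{-x}\nu(x)}{\bar G(x)}\le\frac{S\nu(x)}{\bar F(x)}=-S(\ln\bar F)'(x).$$
Integrating from $0$ gives $\bar G\ge\bar F^S$. This is (3) for the sets $\{D_\theta\le x\}$, and hence for all Borel sets.

*Interior points.* Write $\theta$ as a convex combination of two boundary points $\theta_+$ and $\theta_-$. Let $A$ be convex and put $A_\pm=A+\theta_\pm-\theta$, so that $\mu_{\theta_\pm}(A_\pm)=\mu_\theta(A)$. The density of $M$ is log-concave. By (F1), so is the function $v\mapsto M(A+v)$. Therefore $M(A)\ge\min\{M(A_+),M(A_-)\}$, and (3) follows from the boundary case.

*The selection.* Let $X_1,\dots,X_b$ be independent with law $M/S$. Put $\alpha=\min(1,b/S)$ and $z=1-M(A)/S$. For $0<z\le 1$, the function $t\mapsto1-z^t$ is nondecreasing and concave and vanishes at $0$. Together with (3), this gives
$$P[X_j\in A\text{ for some }j]=1-z^b\ge\alpha(1-z^S)\ge\alpha\mu_\theta(A),$$
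which also holds for $z=0$. Adjoin an isolated point $\partial$ to $\mathbb R^d$. Apply (F2) to the set $\{X_1,\dots,X_b,\partial\}$ and the measure $\alpha\mu_\theta+(1-\alpha)\delta_\partial$. Let $J=0$ if $\partial$ is selected, and let $J$ be the index of the selected point otherwise. Then (2) holds. $\square$

**Proof of Theorem 3.4.** Take $u$ from Lemma A. Extend it evenly to $y<0$ and by zero to $a\ge1$. Let $u_+$ and $u_-$ be its positive and negative parts. For $\theta\in[-m,m]$ put
$$r_y(\theta)=g(y-\theta)-\int_0^1\big(u_+(y,a)\mathbf 1_{\{|\theta|\le a\}}+u_-(y,a)\mathbf 1_{\{|\theta|>a\}}\big)\,da.\tag{8}$$
This function is absolutely continuous in $\theta$, with derivative
$$r_y'(\theta)=k(y-\theta)+\operatorname{sgn}(\theta)\,u(y,|\theta|).$$
Let $p(y,t)=(-r_y'(t))_+$ and $q(y,t)=(r_y'(t))_+$. We claim that
$$r_y(\theta)=\int_{-m}^m\big(p(y,t)\mathbf 1_{\{\theta\le t\}}+q(y,t)\mathbf 1_{\{\theta>t\}}\big)\,dt.\tag{9}$$

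Since $r_{-y}(\theta)=r_y(-\theta)$, we may assume $y\ge0$. We first show that $r_y$ is nondecreasing to the left of $\hat y=\min(y,m)$ and nonincreasing to the right. For $\theta>0$, Lemma A(iii) shows that $r_y'(\theta)$ lies between $0$ and $k(y-\theta)$. For $\theta=-a<0$, we have $r_y'(\theta)=k(y+a)-u(y,a)$. This is clearly nonnegative unless $y<a<1$. In that case $u(y,a)\le k(a-y)\le k(a+y)$, because
$$\ln\frac{a+y}{a-y}\ge\frac{2y}a\ge2ay.$$

The two sides of (9) have the same derivative in $\theta$. At $\theta=\hat y$, the monotonicity just shown makes the right side equal to $2r_y(\hat y)-r_y(m)-r_y(-m)$. So it remains to show $r_y(\hat y)=r_y(m)+r_y(-m)$. By (iii), $u_+(y,\cdot)$ is supported on $a>y$ and $u_-(y,\cdot)$ on $a<y$. Hence
$$r_y(\hat y)=g(y-\hat y)-\int(u_++u_-)\,da,\qquad r_y(\pm m)=g(y\mp m)-\int u_-\,da.$$
The required identity thus reads $h(y)=\int u(y,a)\,da$, which is (i). This proves (9).

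By (ii), $\int_{\mathbb R}u(y,a)\,dy=0$, and therefore also $\int_{\mathbb R}r_y'(t)\,dy=0$. So we may define
$$\lambda_1(t)=\int p(y,t)\,dy=\int q(y,t)\,dy,\qquad\lambda_2(a)=\int u_+(y,a)\,dy=\int u_-(y,a)\,dy.$$
Integrating (8) and (9) over $y$ shows $\int_{-m}^m\lambda_1+\int_0^1\lambda_2=\sqrt{2\pi}$.

Now draw either a *cut* $t$ or a *window* $a$, according to the densities $\lambda_1/\sqrt{2\pi}$ and $\lambda_2/\sqrt{2\pi}$, whose total mass is one.

- Given a cut $t$, draw $X_1$ and $X_2$ independently with densities $p(\cdot,t)/\lambda_1(t)$ and $q(\cdot,t)/\lambda_1(t)$. The parameter $\theta$ selects $X_1$ if $\theta\le t$, and $X_2$ otherwise.
- Given a window $a$, use the densities $u_+(\cdot,a)/\lambda_2(a)$ and $u_-(\cdot,a)/\lambda_2(a)$. The parameter $\theta$ selects $X_1$ if $|\theta|\le a$, and $X_2$ otherwise.

The law of the pair does not depend on $\theta$. By (8) and (9), the selected entry has density $g(y-\theta)/\sqrt{2\pi}$. $\square$

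For Theorems 2.2 and 2.4 we need two operations on tuples of random length.

**Lemma 2.**

(a) *Suppose tuples of lengths $N_1$ and $N_2$ serve all points of $K_1$ and $K_2$, respectively, and $K_1\cap K_2\ne\emptyset$. Then a tuple of length $N_1+N_2-1$ serves all points of $K_1\cup K_2$, where $N_1$ and $N_2$ keep their marginal laws.*

(b) *Suppose a tuple of length $N\ge b$ serves all points of $K$, and $s=EN<\infty$. Then $K$ is $(b,b/s)$-confounded.*

**Proof.** (a) Fix $\theta_0\in K_1\cap K_2$. In each tuple, move the entry selected by $\theta_0$ to the front. Both first entries then have law $\mu_{\theta_0}$. Couple the tuples so that their first entries agree and the tuples are conditionally independent given this entry. List the common entry only once.

(b) Change the probability measure by the density $N/s$. Then keep $b$ of the $N$ entries, chosen uniformly at random. The law of the resulting $b$-tuple does not depend on $\theta$. The probability that the entry $X_J$ selected by $\theta$ is kept and lies in $A$ is
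$$E\Big[\frac Ns\cdot\frac bN\,\mathbf 1_A(X_J)\Big]=\frac bs\,\mu_\theta(A).\qquad\square$$

**Proof of Theorem 2.2.** Necessity is Lemma 2.1. For sufficiency, we may enlarge $K$ so that $S(K)=s=b/\alpha$. The case $s=1$ is trivial, and the case $d\ge3$ is Theorem 3.2.

For $d=1$, the interval $K$ has length $(s-1)\sqrt{2\pi}$. Divide it into $b-1$ closed intervals of length $2m=\sqrt{2\pi}$ and a remainder of length $L'=(s-b)\sqrt{2\pi}\ge 0$. By Theorem 3.4, each of the former is served by a pair.

For the remainder we use layering as in [16]. Let $\xi$ have the $\chi$-distribution with three degrees of freedom. Take a uniformly shifted lattice of spacing $2\xi$, and let $\theta$ select the nearest lattice point. Given $\xi$, the displacement is uniform on $[-\xi,\xi]$, so unconditionally it is standard normal. The number of lattice points selected by the remainder is at least one and has expectation
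$$1+L'E(2\xi)^{-1}=1+L'/\sqrt{2\pi}.$$

By Lemma 2(a), all of $K$ is served by a tuple of length $N\ge b$ with $EN=b+L'/\sqrt{2\pi}=s$. Lemma 2(b) now shows that $K$ is $(b,\alpha)$-confounded. Parts (a) and (b) of the theorem follow at once, the former with Lemma 2.1. $\square$

**Proof of Theorem 2.4.** (a) Let $\hat\mu$ be the empirical law of the $r\ge\alpha n$ regular variants. Then $N_n(Q)/n\ge\alpha\hat\mu(Q)$. By Chebyshev's inequality,
$$P[\theta\notin C_n]\le\sum_QP\big[|\hat\mu(Q)-\mu_\theta(Q)|>n^{-1/4}\big]\le\sum_Q\frac{\mu_\theta(Q)\sqrt n}{r}\le\frac1{\alpha\sqrt n}.$$

For the volume, fix any data set with $C_n\ne\emptyset$. For $y\in Q$ we have $\mu_\theta(Q)\ge\ell_n^d\,\varphi_d(|y-\theta|+\ell_n\sqrt d)$. Taking the supremum over $\theta\in C_n$, we obtain
$$\frac{N_n(Q)}{n\ell_n^d}\ge F_n(\operatorname{dist}(y,C_n)),\qquad F_n(t)=\big(\alpha\varphi_d(t+\ell_n\sqrt d)-n^{-1/8}\big)_+.$$
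The left side, as a function of $y$, integrates to $b$. If $\operatorname{vol}C_n\ge\operatorname{vol}B_\rho$, then (F3) yields
$$b\ge\int F_n((|y|-\rho)_+)\,dy.$$
The right side does not depend on the data, and it tends to $\alpha S(B_\rho)$ by dominated convergence. For $\rho>R(s)$ this limit exceeds $b$. So $\operatorname{vol}C_n<\operatorname{vol}B_\rho$ for all large $n$ and all data sets.

For large $n$, report $C_n$ with probability $\beta/(1-1/(\alpha\sqrt n))$ and the empty set otherwise. This region has level $\beta$, which proves the bound on $v_n$.

(b) We first show:

(∗) *If a compact set $K$ is $(b,\alpha')$-confounded, where $\alpha'>\alpha$ or $\alpha'=1$, then $\liminf_nv_n\ge\beta\operatorname{vol}K$.*

Let $X$ be the confounding tuple and let $0<\sigma<1$. Replace $X_j$ by $\sigma X_j+\sqrt{1-\sigma^2}\,\zeta_j$, where the $\zeta_j$ are standard normal and independent of each other and of everything else. The new tuple confounds $K'=\sigma K$, and it has a Lebesgue density conditionally on each value of the selecting index. Let $P$ be its law after a uniform shuffle.

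For $\theta\in K'$, condition on whether $J\ne0$. This writes $P$ as a mixture of the law of a regular object with population $\mu_\theta$, with weight $\alpha'$, and the law of an outlier. Hence $P^{\otimes n}$ is a mixture of product laws, and those outside $\mathcal M_n(\theta)$ have total weight at most
$$\varepsilon_n=P[\operatorname{Bin}(n,\alpha')<\alpha n]\to0.$$
A region $C$ of level $\beta$ thus satisfies $P^{\otimes n}[\theta\in C]\ge\beta(1-\varepsilon_n)$ for every $\theta\in K'$. By Fubini's theorem, as in [11],
$$\beta(1-\varepsilon_n)\operatorname{vol}K'\le E_{P^{\otimes n}}\operatorname{vol}(C\cap K')\le\sup_\theta\sup_{P'\in\mathcal M_n(\theta)}E_{P'}\operatorname{vol}C+\varepsilon_n\operatorname{vol}K'.$$
Letting $n\to\infty$ and then $\sigma\to1$ proves (∗). Only laws with densities were used.

By Theorem 2.2, (∗) applies to the ball of volume $V(b/\alpha')$. Take $\alpha'=1$ if $\alpha=1$, and let $\alpha'\downarrow\alpha$ otherwise. Together with (a), this proves (b).

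(c) We may assume $s>4$. Put $j=\lceil\sqrt s\,\rceil-1$, so that $\sqrt s-1\le j<\sqrt s$. By Theorem 2.2, a $j$-tuple serves an interval of length $(j-1)\sqrt{2\pi}$. The Cartesian product of two independent copies is a $j^2$-tuple that serves a square of area $2\pi(j-1)^2$.

If $j^2\le b$, the square is $(b,1)$-confounded. Otherwise it is $(b,b/j^2)$-confounded by Lemma 2(b), and $b/j^2>\alpha$. Now (∗) gives the lower bound. The inequality $V(s)\le2\pi s$ follows from the last term of (1). $\square$

**Proof of Proposition 3.5.** (a) Write $M=M_{B_R}$. By the proof of Lemma 2.1, the common law of the entries must be $M/b$. Fix a boundary point $\theta$, and put $A_x=\{D_\theta\le x\}$ and $t=M(A_x)$. If the tuple serves $\theta$, then
$$1-(1-t/b)^b\ge\mu_\theta(A_x)\ge e^{-x}t.\tag{10}$$
For $d=1$ and $x=0$ we have $t=1/2$, and (10) fails because $b\ge2$.

For $d=2$ we have $t\to0$ as $x\to0$. Outside the disc, $D_\theta(y)=R|y|(1-\cos\gamma)$, where $\gamma$ is the angle between $y$ and $\theta$. Hence $t\ge c\sqrt x$ for some $c>0$ and all small $x$. The right side of (10) is therefore $t-O(t^3)$. The left side is $t-\frac{b-1}{2b}t^2+O(t^3)$, a contradiction.

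(b) It suffices to treat $d=1$. Indeed, embedding the line in $\mathbb R^d$ preserves $S(K)$, and a confounding pair can be projected back onto the line.

Let $K=\{-\varepsilon,\varepsilon,\Delta\}$. Then
$$S(K)=2+\tau-\omega,\qquad\tau=2\Phi(\varepsilon)-1,\quad\omega=2\Phi\big(-(\Delta-\varepsilon)/2\big).$$
For large $\Delta$, choose $\varepsilon\in(0,1)$ with $\tau=\omega$. Then $S(K)=2$, and $\varepsilon\to0$ as $\Delta\to\infty$.

Suppose a pair serves all three points. Let $Y_-$, $Y_+$ and $W$ be the entries selected by $-\varepsilon$, $\varepsilon$ and $\Delta$, taken conditionally independent given the pair. If $Y_-\ne Y_+$, then $W$ equals one of them. With $z=(\Delta+\varepsilon)/2$, this gives
$$P[Y_-\ne Y_+]\le P[W\le z]+P[Y_->z]+P[Y_+>z]\le\tfrac32\omega=\tfrac32\tau.$$

Let $\chi$ equal $-1$ on $(-\infty,0)$, $1$ on $[0,\Delta/4]$, and $0$ on $(\Delta/4,\infty)$. If $Y_-\ne Y_+$ and $W>\Delta/4$, then one of $\chi(Y_-)$, $\chi(Y_+)$ vanishes. So
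$$\chi(Y_+)-\chi(Y_-)\le\mathbf 1_{\{Y_-\ne Y_+\}}+\mathbf 1_{\{W\le\Delta/4\}}.$$
As $\Delta\to\infty$, the expectation of the left side is
$$2\tau-\big(\Phi(\Delta/4+\varepsilon)-\Phi(\Delta/4-\varepsilon)\big)=(2-o(1))\tau.$$
The expectation of the right side is at most $\frac32\tau+\Phi(-3\Delta/4)=(\frac32+o(1))\tau$. This is a contradiction for large $\Delta$. $\square$
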